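# Gene Regulatory Network Inference as Exact Matching of Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

OTTER estimates a gene regulatory network $W$ by fitting $WW^T$ to a protein interaction matrix $P$ and $W^TW$ to a co-expression matrix $C$. Weighill et al. gave spectral solutions of this non-convex problem for the Frobenius norm and a uniform ridge penalty, subject to a side condition on the spectra. We solve it without that condition, under any rank constraint, and with an arbitrary penalty weight for each pair of eigenvectors. This includes the combination of OTTER with the graph matching loss $\|PW-WC\|^2$. Although the general problem can have exponentially many spurious local minima, it reduces exactly to maximum weight bipartite matching. We determine all global minimizers and prove a global error bound. The proofs rest on an identity that rounds any network to a random matching without loss in expectation. We also determine exactly which matrix norms give OTTER a spectral solution, and show that penalty weights on individual edges make it NP-hard.

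## 1 Introduction

Transcription factors (TFs) control the expression of genes, and changes in this control accompany many diseases. The regulatory links form a weighted bipartite network $W$ that is hard to measure directly. Two related matrices are easier to obtain: the interactions $P$ among TFs and the co-expression $C$ of genes. OTTER, introduced by Weighill et al. [1], infers $W$ from the relations $WW^T\approx P$ and $W^TW\approx C$.

The main theorem of [1] builds solutions by pairing eigenvectors of $P$ with eigenvectors of $C$. It uses the Frobenius norm, penalizes all directions equally, and assumes an inequality between the two spectra. Our goal is to find out how far this pairing principle extends.

**Contributions** 1) We solve OTTER for arbitrary penalty weights on eigenvector pairs and any rank constraint, and describe all solutions (Thm. 1). 2) For the original objective, we remove the side condition and correct the pairing rule (Cor. 2). 3) We prove that spectral solutions exist for all data exactly when the norms are orthogonally invariant (Thm. 3). 4) We give a global error bound that covers noise in $P$ and $C$ (Prop. 4). 5) We extend the solution to concave penalties and prove that edgewise penalties are NP-hard (Props. 5 and 6). 6) We show that the graph matching loss can create exponentially many spurious local minima (Prop. 7).

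**Related work** The closest result is Theorem 1 of [1], whose objective was motivated by PANDA [2]. We know of no later extension of it. The loss $\|PW-WC\|^2$ is standard in graph matching [3] and is treated in [1] as a separate method.

For orthogonal $W$, reductions to an assignment of eigenvalues are classical [4, 5, 6]. They use the observation of Hoffman and Wielandt [4] that the squared entries of an orthogonal matrix form a doubly stochastic matrix. We extend this idea to matrices with arbitrary singular values, using a Gramian integral of the kind familiar from linear control. Our optimal value is related to the norm of a Schur multiplier from the Schatten class $S_4$ to $S_2$. Such multipliers were characterized up to equivalence of norms by Xu [7] and Lust-Piquard and Xu [8], whereas we need the exact constant and the extremal matrices. Nearby problems over the orthogonal group are NP-hard [9].

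That orthogonal invariance of a norm leads to spectral solutions is Mirsky's principle [10], surveyed in [11]. The new part of Thm. 3 is the converse.

## 2 Theoretical framework

Let $P$ and $C$ be real symmetric matrices of sizes $n_p\le n_c$. They have eigenvalues $p_1\ge\dots\ge p_{n_p}$ and $c_1\ge\dots\ge c_{n_c}$, and we fix orthonormal eigenvectors $u_i$ and $v_j$. We assume neither definiteness nor simple spectra. For $\lambda\in[0,1]$ and the Frobenius norm $\|\cdot\|$, the OTTER objective on $\mathbb R^{n_p\times n_c}$ is

$$f(W)=\frac{1-\lambda}{4}\|WW^T-P\|^2+\frac{\lambda}{4}\|W^TW-C\|^2+\frac{\gamma}{2}\|W\|^2. \tag{1}$$

Let $Z$ be the matrix of *spectral coefficients* $z_{ij}=u_i^TWv_j$. For arbitrary real weights $\gamma_{ij}$ and an integer $1\le r\le n_p$, we study

$$\min_{\operatorname{rank}W\le r}F(W),\qquad F(W)=\frac{1-\lambda}{4}\|WW^T-P\|^2+\frac{\lambda}{4}\|W^TW-C\|^2+\frac12\sum_{i,j}\gamma_{ij}z_{ij}^2. \tag{2}$$

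The problem of [1] is the case $\gamma_{ij}=\gamma$, $r=n_p$. Another important case is

$$\gamma_{ij}=\gamma+\mu(p_i-c_j)^2,\qquad\text{for which}\qquad F(W)=f(W)+\frac{\mu}{2}\|PW-WC\|^2. \tag{3}$$

Define the *gain* of a pair $e=(i,j)$ as

$$k_e=(1-\lambda)p_i+\lambda c_j-\gamma_{ij},$$

and put $k_e^{\pm}=\max(\pm k_e,0)$. A *matching* is a set of pairs, possibly empty, no two of which share a row or a column. It is *admissible* if it has at most $r$ pairs and all their gains are positive. Its weight is $\omega(M)=\sum_{e\in M}(k_e^+)^2$. Let $\nu$ be the largest weight of an admissible matching, and call an admissible matching of weight $\nu$ *optimal*.

We write the singular value decomposition as $Z=\sum_\sigma\sigma Q_\sigma$. Here $\sigma$ runs over the distinct positive singular values, and $Q_\sigma$ is the sum of the outer products of the left and right singular vectors that belong to $\sigma$. Let $\mathcal S$ be the solution set of (2).

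**Theorem 1.** *For all $P$, $C$, $\lambda$, $(\gamma_{ij})$ and $r$ as above, the following hold.*

*(a) The minimum of (2) is $F^*=F(0)-\nu/4$. For every optimal matching $M$ and all choices of signs, it is attained at*

$$W^*=\sum_{(i,j)\in M}\pm\sqrt{k_{ij}}\;u_iv_j^T. \tag{4}$$

*(b) A matrix $W$ of rank at most $r$ belongs to $\mathcal S$ if and only if $\|WW^T\|^2=\nu$ and each $Q_\sigma$ vanishes outside $\{e:k_e=\sigma^2\}$.*

*(c) If the optimal matching is unique, or if the positive gains are pairwise distinct, then every solution has the form (4).*

All proofs are in the supplement. For constant weights, the matching and the solutions can be written down directly, also for repeated eigenvalues.

**Corollary 2.** *Let $0<\lambda<1$. The minimizers of (1) are exactly the matrices*

$$\sum_{i=1}^{n_p}\sqrt{\max\big((1-\lambda)p_i+\lambda c_i-\gamma,\,0\big)}\;u_iv_i^T,$$

*where $(u_i)$ and $(v_j)$ range over all orthonormal eigenbases with descending eigenvalues. For $\lambda\in\{0,1\}$, these matrices are still minimizers.*

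Thus Condition (4) of [1] is unnecessary, and the descending order is optimal for every $\gamma$. The pairing rule in Eq. (3) of [1] can select a worse order, as we show in Sec. 4. This special case needs only a classical trace inequality. Such rearrangement arguments keep the singular values fixed, and Sec. 4 shows that this is impossible for general weights.

Weighill et al. remark that other matrix norms could be used. For norms $N_p$ and $N_c$ on the symmetric matrices of sizes $n_p$ and $n_c$, let

$$f_N(W)=\frac{1-\lambda}{4}N_p(WW^T-P)^2+\frac{\lambda}{4}N_c(W^TW-C)^2+\frac{\gamma}{2}\|W\|^2.$$

A norm $N$ is *invariant* if $N(OAO^T)=N(A)$ for all orthogonal $O$. Examples are the operator, nuclear and Schatten norms.

**Theorem 3.** *Fix $n_p\le n_c$, $0<\lambda<1$ and $\gamma\ge0$. The following are equivalent.*

*(i) Both $N_p$ and $N_c$ are invariant.*

*(ii) For all symmetric $P$ and $C$, the function $f_N$ has a minimizer $W$ such that $WW^T$ commutes with $P$ and $W^TW$ commutes with $C$.*

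*Under (i), $\sum_i\sqrt{x_i}\,u_iv_i^T$ minimizes $f_N$ whenever $x$ solves the convex problem*

$$\min_{x\in[0,\infty)^{n_p}}\ \frac{1-\lambda}{4}N_p\big(\operatorname{diag}(x-p)\big)^2+\frac{\lambda}{4}N_c\big(\operatorname{diag}((x,0)-c)\big)^2+\frac{\gamma}{2}\sum_ix_i. \tag{5}$$

Every $W$ whose spectral coefficients are supported on a matching has the commutation property in (ii). For a norm that is not invariant, no rule for pairing eigenvectors and choosing singular values can therefore work for all data.

### 2.1 A spectral method based on bipartite matching

Thm. 1 gives an algorithm. Diagonalize $P$ and $C$, compute the gains, find an optimal matching, and return (4). With at most $r$ shortest augmenting path computations, the matching step takes $O(n_p^2n_c)$ arithmetic operations [12]. As in [1], an initial guess $W_0$ can fix the signs: for a given matching, the closest matrix (4) takes the signs of $u_i^TW_0v_j$.

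We next ask how stable the solutions are. Suppose that the optimal matching $M^*$ is unique and nonempty, and put

$$\kappa=\max_ek_e,\qquad \delta=\min_{M\ne M^*\text{ admissible}}\frac{\nu-\omega(M)}{|M^*\setminus M|}>0 .$$

The denominator is nonzero, because an admissible proper superset of $M^*$ would be heavier. Call a pair *free* if it shares no row or column with $M^*$. If $|M^*|<r$, free pairs have nonpositive gains, and we assume that these are at most $-\beta<0$. If $|M^*|=r$, we put $\beta=\infty$.

**Proposition 4.** *Under these assumptions, let $L=\max(14\kappa/\delta,\,2/\beta)$. Every $W$ of rank at most $r$ satisfies*

$$\operatorname{dist}(W,\mathcal S)^2\le L\,\big(F(W)-F^*\big). \tag{6}$$

*The constant $14$ cannot be replaced by a number below $8$.*

*Moreover, let $\tilde F(W)=F(W)+\frac12\langle W,\mathcal EW\rangle+\mathrm{const}$, where $\mathcal E$ is a self-adjoint linear map with operator norm $\theta\le1/L$. Every minimizer $\tilde W$ of $\tilde F$ under the same rank constraint satisfies $\|\tilde W-W^*\|\le2L\theta\|W^*\|$ for some $W^*\in\mathcal S$.*

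The bound (6) holds at any distance from $\mathcal S$ and has no explicit dependence on the dimensions. Every change of $P$, $C$ or the weights has the form $\tilde F$, including changes that move the eigenvectors. For (1), we have $\theta\le(1-\lambda)\|\tilde P-P\|_{\rm op}+\lambda\|\tilde C-C\|_{\rm op}$.

**Regularization** The construction behind Thm. 1 does not depend on the weights. It therefore applies to non-quadratic penalties as well.

**Proposition 5.** *For every $W$ there is a random matrix $\hat W$, with spectral coefficients supported on a matching of at most $\operatorname{rank}W$ pairs, such that $\mathbb E\,\hat z_e^2=z_e^2$ for all $e$ and*

$$\mathbb E\|\hat W\hat W^T-P\|^2\le\|WW^T-P\|^2,\qquad \mathbb E\|\hat W^T\hat W-C\|^2\le\|W^TW-C\|^2.$$

*Consequently, suppose the penalty in (2) is replaced by $\frac12\sum_e\rho_e(z_e^2)$, with concave $\rho_e:[0,\infty)\to[0,\infty)$ and $\rho_e(0)=0$. Then the minimum is $F(0)-\frac14\max_M\sum_{e\in M}\omega_e$, where $M$ ranges over matchings with at most $r$ pairs and*

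$$\omega_{ij}=\max_{x\ge0}\Big[2\big((1-\lambda)p_i+\lambda c_j\big)x-x^2-2\rho_{ij}(x)\Big].$$

*It is attained by taking $z_e^2$ to be a maximizing $x$ on a best matching, and zero elsewhere.*

This covers weighted $\ell_1$, $\ell_0$ and elastic net penalties on the spectral coefficients. One might instead weight the entries $w_{ij}$ themselves, for example to discourage links without a binding motif. This changes the complexity of the problem.

**Proposition 6.** *Replace $\frac\gamma2\|W\|^2$ in (1) by $\frac12\sum_{i,j}\gamma_{ij}w_{ij}^2$. Deciding whether the minimum is at most a given rational number is NP-hard. This holds even if $\lambda=\frac12$, $\gamma_{ij}\in\{0,1\}$, $P$ is a multiple of the identity, and $C$ is a positive definite integer matrix.*

### 2.2 Limits of gradient descent

Problem (2) is tractable even though local optimality does not imply global optimality.

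**Proposition 7.** *Consider (3) with $\lambda=\frac12$, $\gamma=0$, $\mu=1$ and $r=n_p$. For every $m\ge1$, there are positive definite $P$ and $C$ with simple spectra and sizes $n_p=2m$, $n_c=3m$, such that $F$ has at least $(2^m-1)4^m$ non-global local minima with positive definite Hessian.*

Each of these minima attracts gradient descent with a small step size from an open set of initial points. The spectral method finds a global minimum on the same instances.

## 3 Relation to inexact graph matching

Without constraints, the graph matching loss $\|PW-WC\|^2$ is minimized by $W=0$. Usual relaxations exclude this by requiring $W$ to be orthogonal or doubly stochastic, neither of which is natural for a regulatory network. In (3), the OTTER terms set the scale instead. By Thm. 1, this combined relaxation is solved for every $\mu$ by a linear assignment with weights

$$\max\big((1-\lambda)p_i+\lambda c_j-\gamma-\mu(p_i-c_j)^2,\,0\big)^2.$$

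The same reduction applies to every penalty $\|\sum_lg_l(P)\,W\,h_l(C)\|^2$ with real functions $g_l$ and $h_l$, since such a penalty is a weighted sum of the $z_{ij}^2$. Linear terms, such as the one in GRAMPA [3], are not covered.

## 4 Examples

**The pairing rule of [1]** Let $P=(1)$, $C=\operatorname{diag}(4,0)$, $\lambda=\frac12$ and $\gamma=2$. Condition (4) of [1] holds. The criterion in Eq. (3) of [1] equals $9/8$ for the eigenvalue $4$ and $1/8$ for the eigenvalue $0$. It selects the latter and returns $W=0$, with $f(0)=34/16$. Cor. 2 gives $W^*=(\pm1/\sqrt2,0)$, with $f(W^*)=33/16$. The discrepancy arises because the criterion ignores the truncation of negative gains.

**Sorting fails with a graph matching term** Take (3) with $\lambda=\frac12$, $\gamma=0$, $\mu=1$, $P=\operatorname{diag}(25,24)$ and $C=\operatorname{diag}(29,28)$. Then $k_{11}=11$, $k_{22}=10$, $k_{12}=17.5$ and $k_{21}=1.5$. The sorted matching has weight $221$, while the reversed one has weight $308.5$.

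**Rounding must change the singular values** Let

$$(k_{ij})=\begin{pmatrix}5&4\\4&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&\sqrt2\\ \sqrt2&0\end{pmatrix}.$$

The singular values of $Z$ are $2$ and $1$, and $\sum_ek_ez_e^2=21$. A matrix with these singular values that is supported on a matching reaches at most $20$. By Eq. (7) of the supplement, every such matrix has a larger objective than $Z$.

## 5 Discussion

The pairing of eigenvectors behind OTTER remains exact under arbitrary spectral weights, concave spectral penalties and rank constraints, provided that sorting is replaced by weighted matching. With a uniform ridge penalty, it remains exact for precisely the invariant norms. These are two separate extensions, and we make no claim about their combination. Our results concern optimization. Whether the additional penalties improve predictions of TF binding remains to be tested on data.

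## Supplement

### A. The rounding identity

The matrices $W$ and $Z$ have the same singular values, and

$$\|WW^T-P\|^2=\|ZZ^T\|^2-2\sum_{i,j}p_iz_{ij}^2+\|P\|^2.$$

The analogous formula holds for $C$. Hence

$$4F(W)-4F(0)=\|ZZ^T\|^2-2\sum_ek_ez_e^2. \tag{7}$$

If $Z$ is supported on a matching $M$, then $\|ZZ^T\|^2=\sum_{e\in M}z_e^4$, and so

$$4F(W)-4F(0)=\sum_{e\in M}\big[(z_e^2-k_e)^2-k_e^2\big]. \tag{8}$$

For an arbitrary $Z$, define

$$Y(t)=\exp(-tZZ^T)\,Z=\sum_\sigma\sigma\exp(-t\sigma^2)\,Q_\sigma .$$

Denote the entries of $Y(t)$ by $y_e(t)$, and put

$$d_e=2\int_0^\infty y_e(t)^2\,dt,\qquad \ell_e=2\int_0^\infty y_e'(t)^2\,dt.$$

**Lemma 8.** *(i) There is a random matching $M$ with at most $\operatorname{rank}Z$ pairs such that $\mathbb P(e\in M)=d_e$ for all $e$.*

*(ii) $\sum_e\ell_e=\|ZZ^T\|^2$.*

*(iii) $2\int_0^\infty y_ey_e'\,dt=-z_e^2$. In particular, $z_e^4\le d_e\ell_e$.*

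*Proof.* For $\sigma\ne\sigma'$ we have $Q_\sigma Q_{\sigma'}^T=0$ and $Q_\sigma^TQ_{\sigma'}=0$. Since $2\int_0^\infty\sigma^2\exp(-2t\sigma^2)\,dt=1$, it follows that

$$2\int_0^\infty YY^T\,dt=\sum_\sigma Q_\sigma Q_\sigma^T,\qquad 2\int_0^\infty Y^TY\,dt=\sum_\sigma Q_\sigma^TQ_\sigma .$$

Both matrices are orthogonal projections of rank $\operatorname{rank}Z$. Their diagonal entries are the row sums and the column sums of $(d_e)$, respectively. So $(d_e)$ is nonnegative, its row and column sums are at most $1$, and its total is $\operatorname{rank}Z$.

Such a matrix describes a flow of integer value $\operatorname{rank}Z$ through a bipartite network with unit capacities. The polytope of these flows has integral vertices [12], and they are matchings with $\operatorname{rank}Z$ pairs. Writing $(d_e)$ as a convex combination of vertices proves (i).

For (ii), orthogonality of the $Q_\sigma$ gives

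$$\sum_e\ell_e=2\int_0^\infty\sum_\sigma\sigma^6\exp(-2t\sigma^2)\|Q_\sigma\|^2\,dt=\sum_\sigma\sigma^4\operatorname{rank}Q_\sigma=\|ZZ^T\|^2.$$

For (iii), integrate $(y_e^2)'$ using $y_e(0)=z_e$ and $y_e(\infty)=0$, and apply the Cauchy–Schwarz inequality. ∎

Now put

$$\eta_e=2\int_0^\infty\big(y_e'+k_e^+y_e\big)^2dt=\ell_e-2k_e^+z_e^2+(k_e^+)^2d_e,$$

where the second equality uses (iii). Summing over $e$ and using (7), (i) and (ii), we obtain

$$4\big(F(W)-F(0)\big)+\nu=\big(\nu-\mathbb E\,\omega(M)\big)+2\sum_ek_e^-z_e^2+\sum_e\eta_e. \tag{9}$$

If $\operatorname{rank}W\le r$, deleting the pairs with nonpositive gain from $M$ leaves an admissible matching $M^+$ of the same weight. All three terms on the right of (9) are then nonnegative.

### B. Proof of Theorem 1

(a) By (9), $F(W)\ge F(0)-\nu/4$ for every feasible $W$. The matrices (4) are feasible, and they attain this value by (8).

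(b) Suppose first that each $Q_\sigma$ vanishes outside $\{e:k_e=\sigma^2\}$. These sets are disjoint, so

$$\sum_ek_ez_e^2=\sum_\sigma\sigma^4\|Q_\sigma\|^2=\|ZZ^T\|^2.$$

By (7), $4F(W)-4F(0)=-\|WW^T\|^2$. Under the support condition, $W$ is thus a solution exactly when $\|WW^T\|^2=\nu$.

It remains to show that every solution satisfies the support condition. By (9), a solution has $\eta_e=0$ for all $e$, that is,

$$\sum_\sigma\sigma\,(k_e^+-\sigma^2)\exp(-t\sigma^2)\,(Q_\sigma)_e=0\qquad\text{for all }t\ge0.$$

Exponentials with distinct rates are linearly independent. Hence $(Q_\sigma)_e\neq0$ implies $k_e^+=\sigma^2>0$, and so $k_e=\sigma^2$.

(c) Let $W\in\mathcal S$, and suppose that the optimal matching $M^*$ is unique. By (b), $d_e=0$ whenever $k_e\le0$, so $M$ is almost surely admissible. By (9), $\mathbb E\,\omega(M)=\nu$, so $M=M^*$ almost surely. Thus $d_e=0$ outside $M^*$, and $z_e=0$ there by Lemma 8(iii). Now (8) forces $z_e^2=k_e$ on $M^*$.

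Suppose instead that the positive gains are distinct. By (b), each $Q_\sigma$ has a single nonzero entry, which must be $\pm1$. Since $Q_\sigma^TQ_{\sigma'}=0$ and $Q_\sigma Q_{\sigma'}^T=0$ for $\sigma\ne\sigma'$, these entries lie in distinct rows and columns. They form an admissible matching of weight $\sum_\sigma\sigma^4=\nu$, and $W$ has the form (4). ∎

### C. Proof of Corollary 2

We use Fan's trace inequality with Theobald's equality case [13]. For symmetric $A$ and $B$, $\operatorname{tr}(AB)$ is at most the inner product of their descending spectra. Equality holds exactly when one orthonormal basis diagonalizes both matrices in descending order.

Let $x$ be the descending spectrum of $WW^T$, so that $W^TW$ has spectrum $(x,0)$. Then

$$4f(W)-4f(0)\ge\sum_i(x_i^2-2k_{ii}x_i)\ge-\sum_i(k_{ii}^+)^2.$$

The stated matrices attain this bound by (8).

Conversely, let $0<\lambda<1$ and let $W$ attain it. Then $x_i=k_{ii}^+$, and there are descending eigenbases of $P$ and $C$ in which $ZZ^T=\operatorname{diag}(x)$ and $Z^TZ=\operatorname{diag}(x,0)$. Put $x_j=0$ for $j>n_p$. Computing $ZZ^TZ$ in two ways gives $(x_i-x_j)z_{ij}=0$.

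Hence $Z$ has one diagonal block $\sqrt\xi\,O$, with $O$ orthogonal, for each positive value $\xi$ among the $x_i$, and is zero elsewhere. On such a block $(1-\lambda)p_i+\lambda c_i$ is constant. Both sequences are descending, so $p_i$ is constant there. We can therefore absorb $O$ into the eigenvectors of $P$. ∎

### D. Proof of Theorem 3

The function $f_N$ is continuous and coercive, so it has minimizers.

**(i) implies (ii).** Lidskii's theorem [14, Sec. III.4] states that, for symmetric $A$ and $B$, the difference of their descending spectra is a convex combination of permutations of the spectrum of $A-B$. Let $x$ be the descending spectrum of $WW^T$. Convexity and invariance give

$$N_p(\operatorname{diag}(x-p))\le N_p(WW^T-P),\qquad N_c(\operatorname{diag}((x,0)-c))\le N_c(W^TW-C).$$

So $f_N(W)$ is at least the minimum of (5). For any $x\ge0$, the value of $f_N$ at $\sum_i\sqrt{x_i}\,u_iv_i^T$ equals the objective in (5). This proves (ii) and the last statement.

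**(ii) implies (i).** Put $\Phi(R)=\frac{1-\lambda}4N_p(R)^2+\frac\gamma2\operatorname{tr}R$ and $\Psi(S)=\frac\lambda4N_c(S)^2$, so that

$$f_N(W)=\Phi(WW^T-P)+\Psi(W^TW-C)+\tfrac\gamma2\operatorname{tr}P.$$

Both functions are convex and grow quadratically. We use standard facts about their convex conjugates [15]. The conjugate $\Phi^*$ is finite, locally Lipschitz and differentiable on a dense set. Its subdifferential $\partial\Phi^*(G)$ is the nonempty set of minimizers of $\Phi-\langle G,\cdot\rangle$. This subdifferential is locally bounded and has a closed graph. The same holds for $\Psi^*$.

*Claim.* Let $(a_i)_{i\le n_p}$ and $(b_i)_{i\le n_p}$ be orthonormal systems in $\mathbb R^{n_p}$ and $\mathbb R^{n_c}$. Let $G$ and $H$ be symmetric with $Ga_i=g_ia_i$ and $Hb_i=-g_ib_i$. Then some $R\in\partial\Phi^*(G)$ has all $a_i$ as eigenvectors, and some $S\in\partial\Psi^*(H)$ has all $b_i$ as eigenvectors.

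*Proof of the claim.* Choose $R_0\in\partial\Phi^*(G)$ and $S_0\in\partial\Psi^*(H)$. Put $A=\sum_ii\,a_ia_i^T$ and $B=\sum_ii\,b_ib_i^T$. For $t>0$, consider the data

$$P_t=tA-R_0,\qquad C_t=tB-S_0.$$

The matrix $\sum_i\sqrt{ti}\,a_ib_i^T$ has residuals $R_0$ and $S_0$. Let $W_t$ be a minimizer as in (ii), with residuals $R_t=W_tW_t^T-P_t$ and $S_t=W_t^TW_t-C_t$. Then

$$\Phi(R_t)+\Psi(S_t)\le\Phi(R_0)+\Psi(S_0). \tag{10}$$

The residuals are therefore bounded, and they converge to some $(R,S)$ along a sequence $t\to\infty$.

Since $R_t$ commutes with $P_t/t\to A$, the limit $R$ commutes with $A$. Likewise $S$ commutes with $B$. The nonzero eigenvalues of $A$ and $B$ are simple. So each $a_i$ is an eigenvector of $R$, and each $b_i$ is an eigenvector of $S$.

By first-order eigenvalue perturbation, $W_tW_t^T=tA+R_t-R_0$ has the eigenvalues

$$ti+a_i^T(R-R_0)a_i+o(1).$$

Similarly, $W_t^TW_t=tB+S_t-S_0$ has the eigenvalues $ti+b_i^T(S-S_0)b_i+o(1)$. Its other $n_c-n_p$ eigenvalues converge to those of the compression of $S-S_0$ to $\ker B$.

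The two Gram matrices have the same spectrum apart from $n_c-n_p$ zeros. Hence this compression vanishes, and $a_i^T(R-R_0)a_i=b_i^T(S-S_0)b_i$ for all $i$. We have $G=\sum_ig_ia_ia_i^T$, and $H+\sum_ig_ib_ib_i^T$ is supported on $\ker B$. It follows that

$$\langle G,R-R_0\rangle+\langle H,S-S_0\rangle=0.$$

Together with the limit of (10), this gives

$$\Phi(R)-\langle G,R\rangle+\Psi(S)-\langle H,S\rangle\le\Phi(R_0)-\langle G,R_0\rangle+\Psi(S_0)-\langle H,S_0\rangle.$$

Since $R_0$ minimizes $\Phi-\langle G,\cdot\rangle$ and $S_0$ minimizes $\Psi-\langle H,\cdot\rangle$, so do $R$ and $S$. This proves the claim.

*Commuting subgradients.* Given $G$, take an eigenbasis $(a_i)$, any orthonormal $(b_i)$, and $H=-\sum_ig_ib_ib_i^T$. The claim yields an element of $\partial\Phi^*(G)$ that commutes with $G$.

Next, let $\Psi^*$ be differentiable at $H$. Any $n_p$ vectors of an orthonormal eigenbasis of $H$ can serve as $(b_i)$, with $G$ defined accordingly. So the whole basis consists of eigenvectors of the unique subgradient $\nabla\Psi^*(H)$, which thus commutes with $H$. By taking limits, every $H$ commutes with some element of $\partial\Psi^*(H)$.

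*Invariance.* For skew-symmetric $\Omega$, put $H_s=\exp(s\Omega)H\exp(-s\Omega)$ and $\psi(s)=\Psi^*(H_s)$. If $S\in\partial\Psi^*(H_s)$ commutes with $H_s$, then $\langle S,\Omega H_s-H_s\Omega\rangle=0$. The subgradient inequality gives $\psi(s+\varepsilon)\ge\psi(s)-O(\varepsilon^2)$ for both signs of $\varepsilon$. So $\psi'$ vanishes wherever it exists, and the locally Lipschitz function $\psi$ is constant.

Hence $\Psi^*$ is invariant under conjugation by rotations. A reflection along an eigenvector of $H$ fixes $H$, so the invariance extends to all orthogonal matrices. Then $\Psi=\Psi^{**}$ is invariant, and so is $N_c$. The same argument applies to $\Phi$, and hence to $N_p$ because the trace is invariant. ∎

### E. Proof of Proposition 4

Let $\tau=\sum_{e\in M^*}(1-d_e)=\mathbb E|M^*\setminus M^+|$. The definition of $\delta$ gives $\nu-\mathbb E\,\omega(M)\ge\delta\tau$. By (9),

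$$\delta\tau+\sum_e\eta_e+2\sum_ek_e^-z_e^2\le4\big(F(W)-F^*\big). \tag{11}$$

Removing one pair from $M^*$ shows that $\delta\le k_e^2$ for $e\in M^*$. For these pairs, $1/\kappa\le1/k_e\le\kappa/\delta$. For every pair, Lemma 8(iii) and the Cauchy–Schwarz inequality give

$$|z_e^2-k_e^+d_e|=\Big|2\int_0^\infty y_e\,(y_e'+k_e^+y_e)\,dt\Big|\le\sqrt{d_e\eta_e}. \tag{12}$$

By Thm. 1(c),

$$\operatorname{dist}(W,\mathcal S)^2=\sum_{e\in M^*}\big(|z_e|-\sqrt{k_e}\big)^2+\sum_{e\notin M^*}z_e^2.$$

We bound the terms in three groups.

First, let $e\in M^*$. By (12) and the Cauchy–Schwarz inequality,

$$|z_e^2-k_e|\le k_e(1-d_e)+\sqrt{d_e\eta_e}\le\sqrt{k_e^2(1-d_e)+\eta_e}.$$

Therefore

$$\big(|z_e|-\sqrt{k_e}\big)^2\le\frac{(z_e^2-k_e)^2}{k_e}\le\kappa(1-d_e)+\frac\kappa\delta\eta_e.$$

Second, let $J$ consist of all pairs outside $M^*$ if $|M^*|=r$, and of the non-free pairs outside $M^*$ otherwise. Then $\sum_{e\in J}d_e\le2\tau$. In the first case this follows from $\sum_ed_e\le r$, and in the second from the bounds on the row and column sums. For $e\in J$, (12) gives

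$$z_e^2\le\kappa d_e+\sqrt{d_e\eta_e}\le\frac54\kappa d_e+\frac{\eta_e}{\kappa}\le\frac54\kappa d_e+\frac\kappa\delta\eta_e.$$

Third, any remaining pair satisfies $k_e^-\ge\beta$, so $z_e^2\le k_e^-z_e^2/\beta$.

Adding the three groups, we get

$$\operatorname{dist}(W,\mathcal S)^2\le\frac{7\kappa}{2\delta}\Big(\delta\tau+\sum_e\eta_e\Big)+\frac1\beta\sum_ek_e^-z_e^2.$$

Together with (11), this proves (6).

For the lower bound on the constant, take $n_p=1$, $n_c=2$ and gains $\kappa>k>0$, so that $\delta=\kappa^2-k^2$. The point $Z=(0,\sqrt k)$ has $F-F^*=\delta/4$ and squared distance $\kappa+k$ from $\mathcal S$. The constant must therefore be at least $4(\kappa+k)/\kappa$, which tends to $8$ as $k\to\kappa$.

Finally, let $W^*\in\mathcal S$ be closest to $\tilde W$, at distance $\Delta$. From $\tilde F(\tilde W)\le\tilde F(W^*)$ we get

$$F(\tilde W)-F^*\le\tfrac12\big\langle W^*-\tilde W,\ \mathcal E(W^*+\tilde W)\big\rangle\le\tfrac\theta2\Delta\big(2\|W^*\|+\Delta\big).$$

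By (6) and $L\theta\le1$, we have $\Delta^2\le L\theta\Delta\|W^*\|+\Delta^2/2$. Hence $\Delta\le2L\theta\|W^*\|$. ∎

### F. Proof of Proposition 5

Draw $M$ as in Lemma 8. Put $\hat z_e=z_e/\sqrt{d_e}$ for $e\in M$, and $\hat z_e=0$ otherwise. If $d_e=0$, then $z_e=0$ and almost surely $e\notin M$. Hence $\mathbb E\,\hat z_e^2=z_e^2$ for all $e$. By Lemma 8(ii) and (iii),

$$\mathbb E\|\hat Z\hat Z^T\|^2=\sum_{e:\,d_e>0}\frac{z_e^4}{d_e}\le\sum_e\ell_e=\|ZZ^T\|^2.$$

The expansions preceding (7) now give both inequalities.

Jensen's inequality gives $\mathbb E\,\rho_e(\hat z_e^2)\le\rho_e(z_e^2)$. So for every feasible $W$, some realization of $\hat W$ is feasible and has an objective no larger than that of $W$. On a fixed matching, the objective separates into scalar problems in $x=z_e^2$, with optimal contributions $-\omega_e/4$. ∎

### G. Proof of Proposition 6

It is NP-hard to decide whether the vertices of a graph can be assigned nonzero vectors in $\mathbb R^3$ so that adjacent vertices receive orthogonal vectors. This is due to Peeters [16]; see also [17, Sec. 1].

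Given a simple graph on $\{1,\dots,n_p\}$, create three genes for each vertex and three for each edge. A vector $w\in\mathbb R^{n_c}$ then consists of triples $w_a$ and $w_{\{a,b\}}$. Let $B$ be the integer matrix of the equations $w_{\{a,b\}}-w_a-w_b=0$, taken over all edges. Put

$$t=1+\|B\|^2,\qquad P=tI,\qquad C=tI-B^TB.$$

Let $\gamma_{ij}=1$ if gene $j$ belongs to the triple of a vertex other than $i$, and $\gamma_{ij}=0$ otherwise. For $\lambda=\frac12$, the resulting objective $g$ satisfies

$$4g(W)-4g(0)+n_pt^2=\|WW^T-tI\|^2+\|WB^T\|^2+2\sum_{i,j}\gamma_{ij}w_{ij}^2.$$

Its minimum is attained. So $\min g\le g(0)-n_pt^2/4$ if and only if all three terms vanish for some $W$.

The last two terms vanish exactly when each row $i$ carries one vector $x_i\in\mathbb R^3$ on vertex $i$ and on all edges at $i$, and is zero elsewhere. Such a row has squared norm $(1+\deg i)\|x_i\|^2$. Two distinct rows $a$ and $b$ have inner product $x_a^Tx_b$ if $a$ and $b$ are adjacent, and $0$ otherwise. After rescaling the $x_i$, we can therefore achieve $WW^T=tI$ exactly when the graph has the required assignment. The construction takes polynomial time. ∎

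### H. Proof of Proposition 7

Consider an admissible matching that covers all rows. Relabel the columns so that it is $\{(i,i)\}$, and put $x_i=k_{ii}$. Let $Z_0$ have diagonal entries $\sqrt{x_i}$ and zeros elsewhere. Expanding (7) at $Z_0+H$, the linear term vanishes, and half of the quadratic term is

$$\sum_i2x_ih_{ii}^2+\sum_{i\le n_p<j}(x_i-k_{ij})h_{ij}^2+\sum_{i<j\le n_p}\Big[\alpha_{ij}h_{ij}^2+\alpha_{ji}h_{ji}^2+2\sqrt{x_ix_j}\,h_{ij}h_{ji}\Big],$$

where $\alpha_{ij}=x_i+x_j-k_{ij}$. The Hessian is thus positive definite if

$$k_{ij}<x_i\quad(j>n_p),\qquad \alpha_{ij}>0\ \text{ and }\ \alpha_{ij}\alpha_{ji}>x_ix_j\quad(i\ne j,\ j\le n_p). \tag{13}$$

For each $t\in\{100,200,\dots,100m\}$, give $P$ the eigenvalues $t-1,\,t+1$ and give $C$ the eigenvalues $t-3,\,t,\,t+3$. The gains $(p+c)/2-(p-c)^2$ within this group are

$$\begin{pmatrix}t-6&t-1.5&t-15\\ t-17&t-0.5&t-2\end{pmatrix}.$$

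In each group, match the two rows, in order, either to columns $1,2$ (type A) or to columns $2,3$ (type B). We check (13) for each of the $2^m$ resulting matchings.

Within a group, the unused column has a smaller gain in each row than the matched column. The $\alpha_{ij}$ are positive, and the product conditions read

$$\text{A: }(t-5)(t+10.5)>(t-6)(t-0.5),\qquad \text{B: }(t+11.5)(t-3)>(t-1.5)(t-2).$$

Both hold for $t\ge100$.

For two groups $t\ne t'$, put $\Delta=|t-t'|\ge100$. Every gain between them is at most

$$\min(t,t')+\Delta/2+2-(\Delta-4)^2<\min(t,t')-6,$$

which is smaller than every $x_i$ in either group. This gives the first condition in (13). It also gives $\alpha_{ij},\alpha_{ji}>\max(x_i,x_j)$, and hence the other two.

Changing the sign of a row of $Z$ leaves (7) unchanged. So each matching yields $4^m$ local minima with positive definite Hessian. Changing one group from type A to type B raises the weight by $6t-30>0$. By Thm. 1, the $2^m-1$ matchings that contain a group of type A give non-global minima. ∎
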